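# Finite Strong Violation and Last-Iterate Convergence for Online CMDPs via Plain Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian methods for constrained Markov decision processes (CMDPs) tend to oscillate. Algorithms with cancellation-free guarantees therefore add regularization terms and safety margins to the Lagrangian. We show that, asymptotically, dual averaging on the unmodified Lagrangian is enough. On every tabular CMDP satisfying Slater's condition, its policies converge to the maximum-entropy optimal policy. For every model and almost every threshold vector, we determine the slack of each binding constraint: it is $(\lambda_{1,i}-\lambda_i^\star+o(1))(\beta_{t+1}-\beta_t)$, where $\lambda_1$ is the initial multiplier and $1/\beta_t$ is the learning rate. Initialization thus decides eventual safety. Starting above the optimal multiplier gives finitely many unsafe episodes and $O(\sqrt T\log^2T)$ strong regret, while starting below it makes all but finitely many episodes unsafe. These results hold instance by instance. We also show that the instance-uniform $\tilde O(1)$ violation bound stated for FlexDOME is false: its worst-case strong violation is $\Omega(T^{5/6})$.

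## 1 Introduction

The standard way to learn a CMDP is to let a policy and a vector of Lagrange multipliers play against each other with no-regret algorithms. This controls signed sums of errors. It says little about *strong* regret and violation, which sum only the positive errors, because the iterates may keep circling the solution (Efroni et al., 2020; Stooke et al., 2020).

Zuo, Wang and He (2026) ask for three properties together: near-constant strong violation, sublinear strong regret, and last-iterate convergence. Their algorithm, FlexDOME, uses step size $t^{-5/6}$, regularization weight $t^{-1/6}$, and a decaying safety margin. The product of the first two is exactly $1/t$, so its policy update unrolls into a weighted form of dual averaging. This suggests a more basic question.

> *Can plain no-regret learning on the original Lagrangian have all three properties, with strong regret close to $\sqrt T$?*

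We study LazyPD, which is dual averaging with standard exploration bonuses and one closed-form update per episode. The transitions, rewards, constraints and thresholds are unknown, and no safe policy is given. We prove three results.

1. **Convergence.** On every Slater instance, the policy and the multipliers converge. In particular, both strong metrics are sublinear.
2. **An exact law for safety.** Outside a null set of thresholds, which is finite when there is one constraint, we identify the leading term of every episode's slack and reward gap. A high initial multiplier acts as a decaying safety margin that eventually exceeds all oscillation and estimation error. Ties among optimal policies are allowed.
3. **A counterexample.** FlexDOME incurs $\Omega(T^{5/6})$ strong violation on a one-state CMDP with a constant Slater gap.

Our positive results are asymptotic: we do not bound the number of unsafe episodes uniformly over instances. The third result shows that FlexDOME has no such bound either.

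**Related Work.** Müller et al. (2024) and Kitamura et al. (2024) obtain sublinear strong regret by regularizing the Lagrangian. Lu et al. (2026a,b) and Tran et al. (2026) give further last-iterate guarantees. Stradi et al. (2025) reach $\tilde O(\sqrt T)$ for both strong metrics. Stradi et al. (2024) obtain constant strong violation by solving convex programs and mixing with an estimated safe policy; see also Zuo and Stradi (2026). The order $\sqrt T$ cannot be improved in general, even on well-separated instances (Zhou et al., 2023). To our knowledge, finite violation has not been shown for simultaneous no-regret updates on the unmodified Lagrangian.

The components of LazyPD are known. They are dual averaging (Nesterov, 2009), soft Bellman backups (Neu et al., 2017; Vieillard et al., 2020), and optimism with doubling updates (Jaksch et al., 2010). A decreasing learning rate in dual averaging pulls the iterate toward its starting point (Fang et al., 2020). A pull of order $1/t$ is the critical case of Halpern's iteration (Wittmann, 1992), which Ryu et al. (2019) adapt to unconstrained Euclidean saddle problems. Hadikhanloo et al. (2021) prove last-iterate convergence of dual averaging under strict monotonicity, which CMDPs lack. The link between a multiplier's displacement and *cumulative* slack is familiar from virtual queues (Neely, 2010). Our law holds episode by episode, and its proof uses the classical idea of separating a slow path from a fast oscillation.

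| Algorithm | Strong regret | Strong violation | Last-iterate | Instance-uniform |
|---|---|---|---|---|
| Stradi et al. (2025) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | no | yes |
| Müller et al. (2024) | $\tilde O(T^{0.93})$ | $\tilde O(T^{0.93})$ | in value | yes |
| Kitamura et al. (2024) | $\tilde O(T^{6/7})$ | $\tilde O(T^{6/7})$ | in value | yes |
| FlexDOME, as stated | $\tilde O(T^{5/6})$ | $\tilde O(1)$ | in value | fails (Theorem 4.3) |
| **LazyPD**, regular thresholds | $O(\sqrt T\log^2T)$ | $O(1)$ | in policy | not claimed |

*Table 1. Primal-dual methods under strong metrics.*

## 2 Preliminaries

**Notation.** We write $[x]_+=\max\{x,0\}$. Except in Theorem 4.3 and its proof, the asymptotic notation in our results may depend on the instance, the parameters and the sample path.

**Constrained Markov decision process.** There are $S$ states, $A$ actions, horizon $H$, and a fixed initial state $s_1$. The transitions are $p_h$, the mean rewards are $r_h$, and the mean constraint signals are $d_{i,h}$ for $i\in[m]$. Each visit to a triple $\xi=(h,s,a)$ gives a fresh sample of the next state and of the signals, which lie in $[0,1]$. Each episode also gives a fresh sample in $[0,H]^m$ whose mean is the threshold vector $\alpha$.

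**Value and objective functions.** Let $q^\pi$ be the occupancy measure of a Markov policy $\pi$, and let $\mathcal Q$ be the polytope of such measures. Put $V_v^\pi=\langle q^\pi,v\rangle$ and $Dq=(\langle q,d_i\rangle)_i$. We write $V^\pi_{v,h}$ and $Q^\pi_{v,h}$ for values from step $h$. The problem is to maximize $\langle q,r\rangle$ subject to $Dq\ge\alpha$, and its Lagrangian is
$$\mathcal L(q,\lambda)=\langle q,r\rangle+\lambda^\top(Dq-\alpha).$$

For $q=q^\pi$, define $\mathcal H(q)=-\langle q,\log\pi\rangle$ and $\mathrm{KL}(q\|\pi')=\langle q,\log(\pi/\pi')\rangle$. The latter is both the Bregman divergence of $-\mathcal H$ and the relative entropy between trajectory laws. Pinsker's inequality gives
$$\|q-q^{\pi'}\|_1\le H\sqrt{2\,\mathrm{KL}(q\|\pi')}.\tag{1}$$
In particular, the continuous function $\mathcal H$ is strictly concave on $\mathcal Q$. Let $q^\star=q^{\pi^\star}$ be the optimal occupancy measure of maximum entropy.

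**Training protocol.** Episode $t$ uses policy $\pi_t$, with occupancy measure $q_t$. The episode is *unsafe* if $Dq_t\not\ge\alpha$. The strong metrics are
$$\mathcal R_T(r)=\sum_{t\le T}[V_r^{\pi^\star}-V_r^{\pi_t}]_+,\qquad \mathcal R_T(d)=\max_i\sum_{t\le T}[\alpha_i-V_{d_i}^{\pi_t}]_+.$$

**Assumption 2.1.** Some unknown $q\in\mathcal Q$ satisfies $Dq\ge\alpha+\Xi\mathbf 1$, where $\Xi>0$.

By linear programming duality, every optimal multiplier then has $\ell_1$ norm at most $H/\Xi$.

For a face $\mathcal F$ of $\mathcal Q$ and $J\subseteq[m]$, let $q_{\mathcal F,J}(\alpha_J)$ maximize $\mathcal H$ over $\{q\in\mathcal F:D_Jq=\alpha_J\}$, when this set is nonempty.

**Definition 2.2.** The threshold $\alpha$ is *exceptional* if, for some $\mathcal F$ and $J$, one of the following holds:

- $J\neq\emptyset$ and $\alpha_J$ lies on the boundary of $D_J\mathcal F$ in $\mathbb R^J$;
- $\alpha_i=\langle q_{\mathcal F,J}(\alpha_J),d_i\rangle$ for some $i\notin J$.

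Otherwise $\alpha$ is *regular*.

Boundaries of convex sets and graphs of continuous functions have measure zero. Hence, for **every** $(p,r,d)$, almost every $\alpha$ is regular. When $m=1$, each face contributes at most three exceptional values.

## 3 LazyPD

### 3.1 The Primal-Dual Scheme

Fix $\Lambda>H/\Xi$, the box $\mathcal C=[0,\Lambda]^m$, and $\lambda_1\in\mathcal C$. With a known model, dual averaging is
$$q_{t+1}=\arg\max_{q\in\mathcal Q}\Big\{\sum_{k\le t}\mathcal L(q,\lambda_k)+\beta_{t+1}\mathcal H(q)\Big\},\qquad
\lambda_{t+1}=\arg\min_{\lambda\in\mathcal C}\Big\{\sum_{k\le t}\mathcal L(q_k,\lambda)+\frac{\beta_{t+1}}2\|\lambda-\lambda_1\|^2\Big\}.$$
We allow the schedules
$$\beta_t=\sqrt t\,(4+\log t)^2\qquad\text{or}\qquad\beta_t=t^\gamma\ \text{ with }\ \tfrac12<\gamma<1.\tag{2}$$
Set $\beta_0=0$ and
$$\tau_t=\beta_{t+1}-\beta_t,\qquad\sigma_t=\beta_{t+1}\tau_{t+1}-\beta_t\tau_t,\qquad\rho_t=\sqrt{\log t/t}+\tau_t^2.$$
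Differentiating (2) shows that $(\tau_t)_{t\ge0}$ is nonincreasing and that, for large $t$,
$$\begin{gathered}\tau_t\asymp\beta_t/t,\quad \tau_t-\tau_{t+1}=O(\tau_t/t),\quad 0\le\sigma_t=O(\tau_t^2),\quad\sigma_{t+1}-\sigma_t=O(\tau_t^2/t),\\ 1/\beta_t=O(\rho_t),\qquad\rho_t=O(\tau_t\log^{-3/2}t).\end{gathered}\tag{3}$$

**Remark 3.1.** Written recursively, the scheme has step size $1/\beta_{t+1}$, implicit regularization $\tau_t$, and implicit margin $\tau_t\lambda_1$. Its contraction per step is only of order $1/t$. The regularization changes at the same relative rate, so the usual argument of tracking a slowly moving saddle point does not apply.

### 3.2 Estimates

Let $N_t(\xi)$ count the visits to $\xi$ in the first $t$ episodes. Let $n_t(\xi)$ be the largest power of two not exceeding $N_t(\xi)$, or zero if there are no visits. The estimates $\hat r_t,\hat d_t,\hat p_t$ average the first $n_t(\xi)$ samples and take arbitrary valid values at unvisited triples. The estimate $\hat\alpha_t$ averages the first $2^{\lfloor\log_2t\rfloor}$ threshold samples.

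Put $\phi(0)=1$ and
$$\phi(n)=\min\Big\{1,\sqrt{\big(S+\log(4mSAHn/\delta)\big)/n}\Big\},\qquad\phi_t(\xi)=\phi(n_t(\xi)).$$
The bonus is $b_t=(H+1)B\phi_t$, where $B=2+m\Lambda+\beta_1\log A$.

### 3.3 Learning Algorithm

**Algorithm 1 (LazyPD).** Start from the uniform policy $\pi_1$ and from $\lambda_1$. For $t=1,2,\dots$:

1. Execute $\pi_t$ and update the estimates.
2. Set $V_{t,H+1}=0$. For $h=H,\dots,1$, compute
$$Q_{t,h}=\min\{\hat r_{t,h}+\lambda_t^\top\hat d_{t,h}+b_{t,h}+\hat p_{t,h}V_{t,h+1},\ (H-h+1)B\},$$
$$\beta_{t+1}\log\pi_{t+1,h}(a|s)=\beta_t\log\pi_{t,h}(a|s)+Q_{t,h}(s,a)-V_{t,h}(s),\tag{4}$$
where $V_{t,h}(s)$ is the constant that normalizes $\pi_{t+1,h}(\cdot|s)$.
3. Evaluate $\pi_t$ in the model $(\hat p_t,\hat d_t)$ and put $g_t=\hat V_d^{\pi_t}-\hat\alpha_t$.
4. Set $y_{t+1}=\lambda_1-\beta_{t+1}^{-1}\sum_{k\le t}g_k$ and $\lambda_{t+1}=\mathrm{Proj}_{\mathcal C}(y_{t+1})$.

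With the exact model and no bonus, this is the scheme of Section 3.1.

## 4 Theoretical Analysis

Assumption 2.1 holds throughout. Let $\lambda^\star$ be the optimal multiplier closest to $\lambda_1$, and let $J$ be the set of constraints that are tight at $q^\star$.

### 4.1 Strong Regret Bounds

**Theorem 4.1 (Finite violation).** Let $\alpha$ be regular. Run LazyPD with $\beta_t=\sqrt t(4+\log t)^2$, $\Lambda=2H/\Xi$ and $\lambda_1=\Lambda\mathbf 1$. With probability at least $1-\delta$, only finitely many episodes are unsafe, and
$$\mathcal R_T(d)=O(1),\qquad\mathcal R_T(r)=(\Gamma+o(1))\sqrt T\log^2T,$$
where $\Gamma=\lambda^{\star\top}(\lambda_1-\lambda^\star)\le2H^2/\Xi^2$.

### 4.2 Last-Iterate Convergence

**Theorem 4.2 (Convergence and the slack law).** Take any schedule in (2), any $\Lambda>H/\Xi$ and any $\lambda_1\in\mathcal C$. With probability at least $1-\delta$, the following hold.

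(i) We have $q_t\to q^\star$ and $\lambda_t\to\lambda^\star$. Hence $\pi_t\to\pi^\star$ at every state that $\pi^\star$ reaches, and both strong metrics are $o(T)$.

(ii) If $\alpha$ is regular, then
$$V_{d_i}^{\pi_t}-\alpha_i=(\lambda_{1,i}-\lambda_i^\star+o(1))\,\tau_t\quad(i\in J),\qquad V_r^{\pi^\star}-V_r^{\pi_t}=\big(\lambda^{\star\top}(\lambda_1-\lambda^\star)+o(1)\big)\tau_t.$$

The initialization threshold is sharp. If $\alpha$ is regular and $\lambda_{1,i}<\lambda_i^\star$ for some $i$, then every sufficiently late episode is unsafe. This covers the customary choice $\lambda_1=0$ whenever $\lambda^\star\ne0$. In the setting of Theorem 4.1, by contrast, all policies after $\tilde O(\varepsilon^{-2})$ episodes of a single run are exactly feasible and $\varepsilon$-optimal.

### 4.3 The Worst Case of FlexDOME

We refer to the February 2026 version of Zuo, Wang and He (2026).

**Theorem 4.3.** Fix $\delta$ and let $T$ be sufficiently large. There is a deterministic CMDP with $S=m=1$, $A=H=2$ and $\Xi=2^{-21}$ on which FlexDOME, with the parameters of their Theorem 4.1, satisfies $\mathcal R_T(d)\ge2^{-30}T^{5/6}$ with probability at least $1-4/T$.

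This contradicts their $\tilde O(1)$ bound, whose hidden factors depend only on $S,A,H,m,\Xi,\delta$ and $\log T$. The gap is in their Lemma 4.5, which chains one-step inequalities that refer to different regularized saddle points. Our example depends on $T$, so it does not rule out an instance-wise version of their theorem.

### 4.4 Analysis Sketch

The following lemmas hold on one event of probability at least $1-\delta$, defined in Appendix A.

The first compares the iterates with a *fixed* point and keeps a term that regret proofs usually discard. For $z=(q,\lambda)$ and $z_t=(q_t,\lambda_t)$, put
$$\Psi(z)=\tfrac12\|\lambda-\lambda_1\|^2-\mathcal H(q),\qquad\Phi_t(z)=\mathrm{KL}(q\|\pi_t)+\tfrac12\|\lambda-\lambda_t\|^2.$$

**Lemma 4.4 (Potential inequality).** Uniformly over $z\in\mathcal Q\times\mathcal C$,
$$\beta_{T+1}\Phi_{T+1}(z)+\sum_{t=1}^T[\mathcal L(q,\lambda_t)-\mathcal L(q_t,\lambda)]\le\sum_{t=0}^T\tau_t[\Psi(z)-\Psi(z_{t+1})]+O(\sqrt{T\log T}).$$

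This lemma alone gives Theorem 4.2(i), which the next two lemmas use. Let $\mathcal X$ be the support of $q^\star$, and call $(h,s)$ *reached* if $q_h^\star(s)>0$. Let $\mu_t$ be the sum of $\pi_{t,h}(a|s)$ over all $(h,s,a)\notin\mathcal X$ with $(h,s)$ reached.

**Lemma 4.5 (Finite leakage).** If $\alpha$ is regular, then $\sum_t\mu_t<\infty$ and $\mu_t=O(1/\beta_t)$.

Inside $\mathcal X$, the policy and the multipliers rotate around a slowly moving path. Estimation errors change rarely, so they shift this path and add little energy to the rotation.

**Lemma 4.6 (Damping).** If $\alpha$ is regular, then
$$D_Jq_t-\alpha_J=\tau_t(\lambda_1-\lambda^\star)_J+O(\rho_t\log t).$$

### 4.5 Proof of the Main Theorems

**Convergence.** Since $\Lambda$ exceeds every coordinate of every optimal multiplier, the saddle points of $\mathcal L$ on $\mathcal Q\times\mathcal C$ are exactly the optimal primal-dual pairs. They form a compact convex set $\mathcal Z$, on which $z^\star=(q^\star,\lambda^\star)$ minimizes $\Psi$.

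Lemma 4.4 shows that $\bar z_T=T^{-1}\sum_{t\le T}z_t$ has duality gap $O(\beta_T/T)$. By compactness, $\mathrm{dist}(\bar z_T,\mathcal Z)\to0$. Summation by parts gives
$$\tilde z_T:=\frac1{\beta_{T+1}}\sum_{t=0}^T\tau_tz_{t+1}=\frac1{\beta_{T+1}}\Big[\sum_{k=1}^Tk(\tau_{k-1}-\tau_k)\bar z_k+(T+1)\tau_T\bar z_{T+1}\Big].$$
This is a convex combination in which the weight of each fixed $\bar z_k$ tends to zero. Hence $\mathrm{dist}(\tilde z_T,\mathcal Z)\to0$.

Now apply Lemma 4.4 at $z^\star$, where the Lagrangian differences are nonnegative. Jensen's inequality and $\sqrt{T\log T}=o(\beta_T)$ give
$$\Phi_{T+1}(z^\star)\le\Psi(z^\star)-\Psi(\tilde z_T)+o(1)\le o(1).$$
Together with (1), this proves Theorem 4.2(i).

**Slack and reward.** By (3), $\rho_t\log t=o(\tau_t)$, so Lemma 4.6 gives the slack formula. Put $\ell^\star=r+\lambda^{\star\top}d$. Complementary slackness gives
$$V_r^{\pi^\star}-V_r^{\pi_t}=\langle q^\star-q_t,\ell^\star\rangle+\lambda^{\star\top}(Dq_t-\alpha).$$
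Every occupancy measure supported in $\mathcal X$ maximizes $\langle\cdot,\ell^\star\rangle$. The first term is therefore $O(\mu_t)=o(\tau_t)$, which proves Theorem 4.2(ii).

**Finite violation.** If $\lambda_1=\Lambda\mathbf 1$, each constraint in $J$ eventually has positive slack. The other constraints do too, since $q_t\to q^\star$. Summing the reward formula with $\sum_{t\le T}\tau_t\sim\beta_T$ proves Theorem 4.1. ∎

## 5 Conclusion

Dual averaging supplies its own damping, and its initial multiplier supplies a safety margin. For almost every threshold, these two effects give policy convergence, finitely many unsafe episodes and $\tilde O(\sqrt T)$ strong regret. Two questions remain open: whether violation is finite at exceptional thresholds, and how the last unsafe episode depends on the distance to them.

## A Properties of the Model and Proof of Lemma 4.4

**Success event.** For every sample size $n=2^j$, require that each reward and constraint estimate has error at most $\phi(n)$, each transition estimate has total variation error at most $\phi(n)$, and each threshold estimate has error at most $H\phi(n)$. When $\phi(n)<1$, Hoeffding's inequality bounds each failure probability by $2^Se^{-2n\phi(n)^2}$. Summing over $j$ and over at most $4mSAH$ quantities gives at most $\delta$.

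We also use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, §12.15). Almost surely, $N_t(\xi)$ stays bounded if $\sum_tq_t(\xi)<\infty$, and $N_t(\xi)\sim\sum_{k\le t}q_k(\xi)$ otherwise. We work on the intersection of these events.

We have $\phi_t\le\phi_{t-1}$ and $\sum_{t\le T}q_t(\xi)\big(\sum_{k\le t}q_k(\xi)\big)^{-1/2}\le2\sqrt T$. Therefore
$$\sum_{t\le T}\langle q_t+q_{t+1},\phi_t\rangle=O(\sqrt{T\log T}).\tag{5}$$
Expanding the empirical Bellman equations along a true trajectory gives
$$\|g_t-(Dq_t-\alpha)\|_\infty\le(H+1)\langle q_t,\phi_t\rangle+O(\sqrt{\log t/t}).\tag{6}$$

**Optimism.** By Gibbs' variational formula, $V_{t,h}(s)$ is the maximum over action distributions $v$ of
$$\langle v,Q_{t,h}(s,\cdot)\rangle-\beta_t\mathrm{KL}(v\|\pi_{t,h}(\cdot|s))-\tau_t\langle v,\log v\rangle,$$
and $\pi_{t+1,h}(\cdot|s)$ attains it. At every state, then,
$$\langle\pi_{t,h},Q_{t,h}\rangle\le V_{t,h}\le\langle\pi_{t+1,h},Q_{t,h}\rangle+\tau_t\log A.\tag{7}$$
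In particular, $0\le V_{t,h+1}\le(H-h)B+\beta_1\log A\le HB$.

Put $\ell_t=r+\lambda_t^\top d$. Both $\ell_{t,h}+p_hV_{t,h+1}$ and its empirical version are at most $(H-h+1)B-1$, and they differ by at most $b_{t,h}$. Hence the truncation is inactive wherever $b_t\le1$, and
$$e_{t,h}:=Q_{t,h}-\ell_{t,h}-p_hV_{t,h+1}\in[0,2b_{t,h}].\tag{8}$$
For $q\in\mathcal Q$, flow conservation gives $\langle q,Q_t-V_t\rangle=\langle q,\ell_t+e_t\rangle-V_{t,1}(s_1)$. By (4), every $u\in\mathrm{span}(\mathcal Q-\mathcal Q)$ thus satisfies
$$\langle u,\beta_{t+1}\log\pi_{t+1}-\beta_t\log\pi_t\rangle=\langle u,\ell_t+e_t\rangle.\tag{9}$$

**Primal inequality.** With $u=q_{t+1}-q$, identity (9) reads
$$\beta_{t+1}\mathrm{KL}(q\|\pi_{t+1})-\beta_t\mathrm{KL}(q\|\pi_t)=\langle q_{t+1}-q,\ell_t+e_t\rangle-\beta_t\mathrm{KL}(q_{t+1}\|\pi_t)+\tau_t[\mathcal H(q_{t+1})-\mathcal H(q)].$$
By (1) and (8), the right side is at most
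$$\langle q_t-q,\ell_t\rangle+\frac{H^2B^2}{2\beta_t}+2\langle q_{t+1},b_t\rangle+\tau_t[\mathcal H(q_{t+1})-\mathcal H(q)].$$

**Dual inequality.** The point $\lambda_t$ minimizes the $\beta_t$-strongly convex function $f_t(\lambda)=\sum_{k<t}\langle g_k,\lambda\rangle+\frac{\beta_t}2\|\lambda-\lambda_1\|^2$ over $\mathcal C$. Hence
$$f_{t+1}(\lambda_{t+1})\ge f_t(\lambda_t)+\langle g_t,\lambda_t\rangle-\frac{\|g_t\|^2}{2\beta_t}+\frac{\tau_t}2\|\lambda_{t+1}-\lambda_1\|^2,$$
and $f_{T+1}(\lambda)\ge f_{T+1}(\lambda_{T+1})+\frac{\beta_{T+1}}2\|\lambda-\lambda_{T+1}\|^2$.

Sum the primal and dual inequalities over $t\le T$. The initial terms are $O(1)$, and $\sum_{t\le T}1/\beta_t=O(\sqrt T)$. Applying (5) and (6) proves the lemma. ∎

## B Regular Thresholds and Proof of Lemma 4.5

Let $\mathcal F$ be the face of occupancy measures supported in $\mathcal X$, and let $\mathcal U=\mathrm{span}(\mathcal F-\mathcal F)$. The point $q^\star$ lies in the relative interior of $\mathcal F$, so every point of $\mathcal F$ maximizes $\langle\cdot,\ell^\star\rangle$. Let $Q^\star,V^\star$ be the optimal value functions for the reward $\ell^\star$.

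**Lemma B.1.** If $\alpha$ is regular, then:

(a) $D_J$ maps $\mathcal U$ onto $\mathbb R^J$.

(b) Some $\nu\in\mathbb R^J$ satisfies $\langle u,\log\pi^\star\rangle=\nu^\top D_Ju$ on $\mathcal U$. Moreover, $\nu_i>0$ whenever $\lambda_i^\star=0$.

(c) At a reached $(h,s)$, we have $Q_h^\star(s,a)=V_h^\star(s)$ exactly when $(h,s,a)\in\mathcal X$.

*Proof.* (a) The point $\alpha_J$ belongs to $D_J\mathcal F$ and is not on its boundary. So $D_J\mathcal F$ has nonempty interior.

(b) Suppose $u\in\mathcal U$, $D_Ju\ge0$ and $\lambda^{\star\top}Du=0$. Then $q^\star+\varepsilon u$ is optimal for small $\varepsilon>0$, so the entropy derivative $-\langle u,\log\pi^\star\rangle$ is nonpositive. Taking $\pm u\in\ker D_J$ shows that $\nu$ exists. Taking $D_Ju$ to be the $i$th unit vector gives $\nu_i\ge0$ when $\lambda^\star_i=0$. If $\nu_i=0$, first-order optimality gives $q^\star=q_{\mathcal F,J\setminus\{i\}}(\alpha_{J\setminus\{i\}})$, which makes $\alpha$ exceptional.

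(c) Triples in $\mathcal X$ are greedy because $q^\star$ maximizes $\langle\cdot,\ell^\star\rangle$. Suppose that a triple outside $\mathcal X$ is greedy at a reached $(h,s)$. Some maximizer $q'$ of $\langle\cdot,\ell^\star\rangle$ then gives it positive mass. By (a), choose $u\in\mathcal U$ with $D_J(q'-q^\star+u)=0$. The point $q^\star+\varepsilon(q'-q^\star+u)$ is optimal for small $\varepsilon>0$. Its entropy term at $(h,s)$ gains $\Omega(\varepsilon\log(1/\varepsilon))$. Every other state's term is concave in $\varepsilon$ and loses at most $O(\varepsilon)$. This contradicts the choice of $q^\star$. ∎

*Proof of Lemma 4.5.* Fix $(h,s,a)\notin\mathcal X$ with $(h,s)$ reached. Put $v_t=\pi_{t,h}(a|s)$ and $\Delta=V_h^\star(s)-Q_h^\star(s,a)>0$. Let $I$ be the indicator of the triples visited finitely often. Then $\sum_t\langle q_t,I\rangle<\infty$ and $b_t\le o(1)+CI$.

Backward induction with (7), (8) and Theorem 4.2(i) gives
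$$Q_{t,h}(s,a)\le Q_h^\star(s,a)+o(1)+CQ^{\pi_{t+1}}_{I,h}(s,a),\qquad V_{t,h}(s)\ge V^{\pi_t}_{\ell_t,h}(s)=V_h^\star(s)-o(1).$$
Since $q_{t+1,h}(s)$ has a positive limit, $v_{t+1}Q^{\pi_{t+1}}_{I,h}(s,a)=O(\langle q_{t+1},I\rangle)$.

From (4) and $v_{t+1}-v_t\le v_{t+1}\log(v_{t+1}/v_t)$,
$$\beta_{t+1}v_{t+1}-\beta_tv_t\le v_{t+1}\big[Q_{t,h}(s,a)-V_{t,h}(s)+\tau_t\log(e/v_{t+1})\big].$$
Use $v\log(1/v)\le2v\log t+t^{-2}$ and $\tau_t\log t\to0$. For large $t$, we obtain
$$\beta_{t+1}v_{t+1}-\beta_tv_t\le-\tfrac\Delta2v_{t+1}+C\langle q_{t+1},I\rangle+Ct^{-2}.$$
Summing over $t$ bounds both $\beta_tv_t$ and $\sum_tv_t$. ∎

## C Proof of Lemma 4.6

Assume $J\ne\emptyset$ and take $t$ large. For $i\notin J$, (6) shows that $g_{t,i}$ has a positive limit, so $\lambda_{t,i}=0$. For $i\in J$, we have $\lambda_{t,i}\to\lambda_i^\star<\Lambda$, so $\lambda_{t,i}=[y_{t,i}]_+$. From now on, vectors indexed by constraints are restricted to $J$.

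**Step 1: Coordinates.** By Lemma B.1(a), choose $u_i\in\mathcal U$ for $i\in J$ such that $D_Ju_i$ is the $i$th unit vector. Choose also a basis $(u'_j)$ of $\mathcal U\cap\ker D_J$. Put
$$\theta_t=(\langle u_i,\log\pi_t\rangle)_i,\qquad\zeta_t=(\langle u_j',\log\pi_t\rangle)_j.$$
By Lemma B.1(b), $(\theta_t,\zeta_t)\to(\nu,0)$.

Consider the function $(x,x')\mapsto-\mathcal H(q^\star+\sum_ix_iu_i+\sum_jx'_ju'_j)$. It is smooth near zero, and (1) makes its Hessian positive definite. Its gradient is the pair $(\theta,\zeta)$ of the corresponding policy, which we denote by $\pi[\theta,\zeta]$.

The Legendre transform $F$ of this function is smooth, with positive definite Hessian near $(\nu,0)$. The slack vector of $\pi[\theta,\zeta]$ is $\nabla_\theta F(\theta,\zeta)$. The implicit function theorem gives a smooth map $\Theta$ with
$$\nabla_\theta F(\Theta(x,\zeta),\zeta)=x,\qquad\Theta(0,0)=\nu.$$
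Renormalizing $\pi_t$ onto $\mathcal X$ changes it and its coordinates by $O(\mu_t)$. So $\pi_t=\pi[\theta_t,\zeta_t]+O(\mu_t)$ at reached states, and
$$D_Jq_t-\alpha_J=x_t+O(\mu_t),\qquad x_t:=\nabla_\theta F(\theta_t,\zeta_t).\tag{10}$$

**Step 2: Estimation errors vary slowly.** On $\mathcal X$ we have $N_t\sim tq^\star$, so $\phi_t=O(\rho_t)$ there. Let $\chi_t$ indicate that $\hat\alpha_t$, or $n_t(\xi)$ for some $\xi\in\mathcal X$, changes between $t$ and $t+1$. This happens $O(1)$ times in each interval $[t,2t]$. Put $\omega_t=\rho_t(\chi_t+1/t)$, so that $\rho_t\tau_t=O(\beta_t\omega_t)$.

Call a sequence $c_t$ *tame* if $c_t=O(\rho_t)$ and $c_{t+1}-c_t=O(\omega_t)$. For any sequence, write
$$\partial_\beta c_t:=\beta_{t+1}c_{t+1}-\beta_tc_t=\tau_tc_t+\beta_{t+1}(c_{t+1}-c_t).$$
A tame sequence satisfies $\partial_\beta c_t=O(\beta_t\omega_t)$. By (3), $\sigma_t=\partial_\beta\tau_t$ is tame.

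Under both $p$ and $\hat p_t$, triples in $\mathcal X$ lead only to reached states. Backward induction with (7), (8), Lemma B.1(c) and $\mu_t=O(\tau_t)$ therefore gives, at reached states,
$$V_t-V^\star=O(\|\lambda_t-\lambda^\star\|+\tau_t).$$
The truncation is inactive on $\mathcal X$. There, $e_t$ equals the tame sequence
$$(\hat r_t-r)+\lambda^{\star\top}(\hat d_t-d)+b_t+(\hat p_t-p)V^\star$$
up to an error $O(\varepsilon_t)$, where $\varepsilon_t=\rho_t(\|\lambda_t-\lambda^\star\|+\tau_t)$. Since $\ell^\star$ is orthogonal to $\mathcal U$, identity (9) yields tame sequences $c^{(1)},c^{(2)}$ with
$$\partial_\beta\theta_t=\lambda_t-\lambda^\star+c_t^{(1)}+O(\varepsilon_t),\qquad\partial_\beta\zeta_t=c_t^{(2)}+O(\varepsilon_t).\tag{11}$$
Summing the second equation gives $\beta_t\zeta_t=O(t\rho_t)$. Hence
$$\zeta_t=O(\rho_t/\tau_t),\qquad\zeta_{t+1}-\zeta_t=O(\rho_t/\beta_t).\tag{12}$$
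It follows that, for smooth $G$ and tame $c_t$, both $\tau_t(G(\zeta_t)-G(0))$ and $G(\zeta_t)c_t$ are tame.

Let $E_t(\theta,\zeta)$ be the estimated slack of $\pi[\theta,\zeta]$ minus its true slack. Values are polynomials in the policy and in the model entries on $\mathcal X$. So $E_t$ and its gradient are $O(\rho_t)$, and $E_{t+1}=E_t$ unless $\chi_t=1$. Thus $c_t^{(3)}=E_t(\Theta(0,\zeta_t),\zeta_t)$ is tame. The dual update becomes
$$\partial_\beta y_t=\tau_t\lambda_1-x_t-c_t^{(3)}+O\big(\rho_t\|\theta_t-\Theta(0,\zeta_t)\|+\mu_t\big).\tag{13}$$

**Step 3: A reference path.** Define
$$x_t^\circ=\tau_t(\lambda_1-\lambda^\star)-\sigma_t\nu-c_t^{(3)},\qquad\theta_t^\circ=\Theta(x_t^\circ,\zeta_t).$$
Let $M_t$ and $M'_t$ be the derivatives of $\Theta$ in $x$ and $\zeta$ at $(0,\zeta_t)$. On the segment from $(x^\circ_t,\zeta_t)$ to $(x^\circ_{t+1},\zeta_{t+1})$, the derivatives of $\Theta$ differ from these by $O(\tau_t)$. Taylor expansion, (11), (12) and $\tau_t^2\le\rho_t$ give
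$$\begin{aligned}
\tau_t\theta_t^\circ&=\tau_t\Theta(0,\zeta_t)+\tau_t^2M_t(\lambda_1-\lambda^\star)+O(\beta_t\omega_t),\\
\beta_{t+1}(\theta_{t+1}^\circ-\theta_t^\circ)&=(\sigma_t-\tau_t^2)M_t(\lambda_1-\lambda^\star)+M_t'(c_t^{(2)}-\tau_t\zeta_t)+O(\varepsilon_t+\beta_t\omega_t).
\end{aligned}$$
Adding these, $\partial_\beta\theta^\circ_t=\tau_t\nu+c_t^{(4)}+O(\varepsilon_t+\beta_t\omega_t)$, with the tame sequence
$$c_t^{(4)}=\tau_t(\Theta(0,\zeta_t)-\nu)+\sigma_tM_t(\lambda_1-\lambda^\star)+M'_t(c^{(2)}_t-\tau_t\zeta_t).$$

Set $\lambda_t^\circ=\lambda^\star+\tau_t\nu+c_t^{(4)}-c_t^{(1)}$. Its coordinates are positive, by Lemma B.1(b) and $\rho_t=o(\tau_t)$. Also, $\partial_\beta\lambda_t^\circ=\tau_t\lambda^\star+\sigma_t\nu+O(\beta_t\omega_t)$.

Write $\tilde\theta_t=\theta_t-\theta_t^\circ$ and $\tilde y_t=y_t-\lambda_t^\circ$. Subtracting the reference equations from (11) and (13) leaves a perturbed rotation:
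$$\begin{aligned}
\partial_\beta\tilde\theta_t&=\lambda_t-\lambda_t^\circ+O(\rho_t\|\lambda_t-\lambda_t^\circ\|+\beta_t\omega_t),\\
\partial_\beta\tilde y_t&=-(x_t-x_t^\circ)+O(\rho_t\|\tilde\theta_t\|+\mu_t+\beta_t\omega_t).
\end{aligned}\tag{14}$$

**Step 4: Energy of the rotation.** For $c>0$, let $w(v,c)=\int_0^v\max\{s,-c\}\,ds$. Define
$$P_t(v)=F(\theta_t^\circ+v,\zeta_t)-F(\theta_t^\circ,\zeta_t)-\langle x_t^\circ,v\rangle,\qquad U_t(v)=\sum_{i\in J}w(v_i,\lambda_{t,i}^\circ),$$
and put $W_t=P_t(\tilde\theta_t)+U_t(\tilde y_t)$. The gradient of $P_t$ is Lipschitz near zero and that of $U_t$ is Lipschitz everywhere, uniformly in $t$. Moreover,
$$\nabla P_t(\tilde\theta_t)=x_t-x_t^\circ,\qquad\nabla U_t(\tilde y_t)=\lambda_t-\lambda_t^\circ.$$
These two gradients and $\tilde\theta_t$ are all $O(\sqrt{W_t})$.

Let $s_t=\omega_t/\tau_t$. By (3), the block $[2^j,2^{j+1}]$ contributes $O(j^{-3/2})$ to $\sum_ts_t$, so this sum is finite. The quantities $\beta_t^{-2}$, $\rho_t/\beta_t$ and $\tau_t/t$ are all $O(s_t)$.

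Put $\kappa=\beta_t/\beta_{t+1}$ and $(v,v')=(\tilde\theta_{t+1},\tilde y_{t+1})/\kappa$. Then $(v,v')-(\tilde\theta_t,\tilde y_t)$ is $1/\beta_t$ times the right side of (14). Its main part is orthogonal to $(\nabla P_t,\nabla U_t)$. Smoothness therefore gives
$$\sqrt{P_t(v)+U_t(v')}\le(1+Cs_t)\sqrt{W_t}+C(\omega_t+\mu_t/\beta_t).\tag{15}$$

It remains to pass to $W_{t+1}=P_{t+1}(\kappa v)+U_{t+1}(\kappa v')$. For the primal part, write
$$P_t(v)=\int_0^1(1-s)\,v^\top\nabla_\theta^2F(\theta_t^\circ+sv,\zeta_t)\,v\,ds.$$
The Hessian is Lipschitz and positive definite, and $(\theta_t^\circ,\zeta_t)$ moves by $O(s_t)$ in one step. Hence
$$P_{t+1}(\kappa v)\le\kappa^2\big(1+Cs_t+C\|\tilde\theta_{t+1}\|/t\big)P_t(v).$$

For the dual part there are two cases.

- If $\lambda_i^\star>0$, then $\tilde y_{t,i}\to0$. So $w$ is in its quadratic range, and this coordinate's term is multiplied by $\kappa^2$.
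- If $\lambda_i^\star=0$, we use that $w$ is homogeneous of degree two, $w$ is nondecreasing in $c$, and $w/c$ is nonincreasing in $c$. These facts give $w(\kappa v,c')\le\max\{\kappa^2,\kappa c'/c\}\,w(v,c)$. Since $\lambda^\circ_{t,i}$ is $\tau_t\nu_i$ plus a tame sequence and $\nu_i>0$, the relevant ratio is $c'/c=(1+O(s_t))\tau_{t+1}/\tau_t$.

Finally, $\sigma_t\ge0$ means that $\kappa\le\tau_{t+1}/\tau_t$. Combining these bounds with (15), the quantity $Z_t=\sqrt{\beta_tW_t/\tau_t}\asymp\sqrt{tW_t}$ satisfies
$$Z_{t+1}\le\big(1+Cs_t+C\|\tilde\theta_{t+1}\|/t\big)Z_t+C\sqrt t\,(\omega_t+\mu_t/\beta_t).\tag{16}$$

**Step 5: Conclusion.** We have $\sqrt k\rho_k=O(\sqrt t\rho_t)$ for $k\le t$. With Lemma 4.5, the additive terms of (16) therefore sum to $O(\sqrt t\rho_t\log t)$ up to time $t$.

Since $\tilde\theta_t\to0$, the product of the multiplicative factors is $t^{o(1)}$. Thus $\|\tilde\theta_t\|\le t^{o(1)}\rho_t$, which decays polynomially. Consequently $\sum_t\|\tilde\theta_{t+1}\|/t<\infty$, and the product is in fact bounded. Applying (16) again gives $\sqrt{W_t}=O(\rho_t\log t)$. By (10),
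$$D_Jq_t-\alpha_J=x_t^\circ+O(\sqrt{W_t}+\mu_t)=\tau_t(\lambda_1-\lambda^\star)+O(\rho_t\log t).\qquad∎$$

## D Proof of Theorem 4.3

In this appendix, $\pi_t$ and $\lambda_t$ are the iterates of FlexDOME. Its parameters are $\eta_t=t^{-5/6}$, regularization weight $t^{-1/6}$, and margin $\epsilon_t=c\,t^{-1/6}\log^{1/4}(16t/\delta)$ for a constant $c$. Let $n=\lfloor2^{-36}T\rfloor$ and $\Delta=\epsilon_n/2$. Asymptotic notation refers to $n\to\infty$, and we omit the rounding of times.

**The instance.** There is one state, and $\alpha=1/2$. At step 1, actions $\pm$ have $(r,d)=(\frac12\mp4\Delta,\frac12\pm\Delta)$. At step 2, action $\mathsf s$ has $(r,d)=(0,\Xi)$ and action $\mathsf u$ has $(r,d)=(1,0)$. Thus
$$V_d^\pi-\alpha=\Delta(\pi(+)-\pi(-))+\Xi\,\pi(\mathsf s),$$
and Assumption 2.1 holds.

**The updates.** FlexDOME uses truncated bonuses of order $\sqrt{\log T/N}$. Up to terms that do not depend on the action, its $Q$-estimate is $r(a)+\lambda_td(a)-t^{-1/6}\log\pi_t(a)+e_t(a)$, where
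$$0\le e_t(a)\le C\min\{1,\sqrt{\log T/N_{t-1}(a)}\}.$$
Let a bar denote the average over $k\le t$ with weights $k^{1/6}$, and put $G_t=t^{-1}\sum_{k\le t}k^{1/6}\asymp t^{1/6}$. The updates are then
$$\pi_{t+1}(a)\propto\exp\big(G_t[r(a)+\bar\lambda_td(a)+\bar e_t(a)]\big),$$
$$\lambda_{t+1}=\mathrm{Proj}_{[0,8/\Xi]}\big((1-1/t)\lambda_t-\eta_t(V_d^{\pi_t}+e'_t-\alpha-\epsilon_t)\big),$$
where $e'_t\ge0$ is at most the expected truncated bonus.

By Dann et al. (2017, Lemma F.4), for each action the inequality $N_t(a)\ge\frac12\sum_{k\le t}\pi_k(a)-\log T$ holds for all $t$, except with probability $1/T$. We assume it for all four actions. It implies $\sum_{k\le t}e_k'=\tilde O(\sqrt t)$.

**Step 1: The bonuses of $\pm$ are negligible.** By time $\sqrt n$, one of these two actions has at least $\sqrt n/2$ visits. For that action and $t\in[n^{2/3},T]$,
$$G_t\bar e_t=O(n^{7/12}/t)+\tilde O(t^{1/6}n^{-1/4})=o(1).$$
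On $[n^{2/3},2n^{2/3}]$ we also have $G_t\Delta=o(1)$. The other action therefore has probability at least $1/3$ there and receives $\Omega(n^{2/3})$ visits. For it, $G_t\bar e_t=O(n^{-2/9})+\tilde O(n^{-1/6})$ on $[n,T]$. So, on $[n,T]$,
$$\pi_{t+1}(+)-\pi_{t+1}(-)=\tanh(\vartheta_t+o(1)),\qquad\vartheta_t:=\Delta G_t(\bar\lambda_t-4).\tag{17}$$

**Step 2: The average multiplier is large at time $n$.** We first prove a claim for $s\in\{\sqrt n,n/2\}$:
$$\sum_{t=s}^{2s}\pi_t(\mathsf s)\le s^{3/4}\quad\Longrightarrow\quad\bar\lambda_t\ge2/\Xi\ \text{ on }[3s/2,2s].\tag{18}$$
On $[s,2s]$ we have $\epsilon_t\ge2\Delta$ and $t^{-1/6}\lambda_t=o(\epsilon_t)$. The dual increment before projection is therefore at least $\eta_t(\epsilon_t/3-\Xi\pi_t(\mathsf s)-e_t')$. Under the premise of (18), the negative terms sum to $o(1)$, while $s\eta_t\epsilon_t\to\infty$. Hence $\lambda_t\ge8/\Xi-o(1)$ on $[(1+o(1))s,2s]$. Since $8(1-(2/3)^{7/6})>2$, the claim follows.

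Take $s=\sqrt n$ and suppose that $\sum_{t\le2s}\pi_t(\mathsf s)\le s^{3/4}$. Then $\bar e_t(\mathsf u)=o(1)$ on $[s,2s]$. By (18), $\pi_{t+1}(\mathsf s)\ge1/2$ on $[3s/2,2s]$, which is a contradiction. So $\mathsf s$ has $\Omega(n^{3/8})$ visits by time $2\sqrt n$. It follows that
$$\pi_{t+1}(\mathsf s)\le\exp\big(G_t[\Xi\bar\lambda_t-1+o(1)]\big)\qquad(n/3\le t\le T).\tag{19}$$

Now take $s=n/2$. Either (18) applies, or $\pi_t(\mathsf s)\ge1/n$ for some $t\in[n/2,n]$. In the second case, (19) gives $\bar\lambda_{t-1}\ge(1-o(1))/\Xi$. Multipliers are nonnegative and $2^{-7/6}>1/3$, so in both cases $\bar\lambda_n\ge1/(3\Xi)$.

**Step 3: The multiplier falls to zero before the policy reacts.** Since $2^{21}(2^{14})^{-7/6}/3>8$, we have $\bar\lambda_t\ge5$ on $[n,2^{14}n]$. On this interval $\vartheta_t\to\infty$, because $\Delta G_t\asymp\log^{1/4}n$. Let $t_*$ be the first later time with $\vartheta_t\le1$.

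For $t\ge2^{13}n$ we have $\epsilon_t\le\Delta/2$. As $\tanh1>3/4$, equation (17) gives
$$\lambda_{t+1}\le[\lambda_t-\eta_t\Delta/4]_+\qquad(2^{13}n\le t\le t_*).$$
Since $n\eta_n\Delta\to\infty$, it follows that $\lambda_t=0$ on $[2^{14}n,t_*]$. If this lasted until $t=2^{35}n$, we would have $\bar\lambda_t\le8\,\Xi^{1/6}+o(1)<4$ and thus $\vartheta_t<0$. Hence $t_*\le T/2$.

**Step 4: The policy overshoots.** Put $L=1/(\eta_{t_*}\Delta)=o(n)$. After $t_*$, the multiplier rises by at most $\eta_t(\epsilon_t+\Delta)\le2/L$ per episode. Recall that $t\vartheta_t=\Delta\sum_{k\le t}k^{1/6}(\lambda_k-4)$. For $t=t_*+uL$ with $u\in[1,3]$, we therefore have
$$\vartheta_t\le1+\int_0^u(2x-4)\,dx+o(1)\le-2+o(1).$$
In particular $\bar\lambda_t<4$, so (19) makes $\pi_{t+1}(\mathsf s)$ exponentially small. By (17), each of these roughly $2L$ episodes violates the constraint by at least $\Delta/2$. Since $t_*\ge2^{14}n$,
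$$\mathcal R_T(d)\ge(1-o(1))L\Delta=(1-o(1))\,t_*^{5/6}\ge2^{-30}T^{5/6}.\qquad∎$$
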